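\documentclass[10pt, a4paper]{amsart}

\usepackage{amsmath, amssymb, amsthm, mathtools, enumitem, url}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Nz}{\mathbb{N}_0}
\newcommand{\posR}{\R_{\geqslant 0}}
\newcommand{\Pm}{\mathsf P}
\newcommand{\EE}{\mathsf E}
\newcommand{\sts}{\mathcal S}
\newcommand{\Exc}{\mathcal E}
\newcommand{\PSet}{\mathcal P}
\newcommand{\sigalg}{\mathfrak F}
\newcommand{\Let}{\coloneqq}
\newcommand{\indic}[1]{\boldsymbol 1_{#1}}
\newcommand{\Lp}[1]{\boldsymbol L_{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\secref}[1]{\S\ref{#1}}
\newcommand{\Kinf}{\mathcal K_\infty}
\newcommand{\KL}{\mathcal{KL}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\allowdisplaybreaks
\numberwithin{equation}{section}
\swapnumbers
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{lemma}[equation]{Lemma}
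\newtheorem{proposition}[equation]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[equation]{Definition}
\newtheorem{assumption}[equation]{Assumption}

\title[Converse Theorems for Stochastic Hybrid Systems]{Converse Excursion and Lyapunov Theorems for Discrete-Time Stochastic Hybrid Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask when the law of a stochastic hybrid system stays bounded at every instant, and not merely on time average, if its excursions from a safe set may be selected arbitrarily from a given family. Assuming that excursions cannot linger in the sublevel sets of a function $V$, we prove that $V$ is $\Lp 1$-bounded under every selection if and only if its worst-case mean at step $n$ of an excursion is summable in $n$. For controlled Markov chains that satisfy minorization and local tightness conditions and start from the minorizing law, boundedness in probability under all policies is equivalent to the existence of a Foster--Lyapunov function that splits into bounded pieces, one for each dyadic time scale. We give two applications. For nonnegative processes with negative drift we find the exact range of bounded moments when only the upward jumps have a bounded $p$-th moment, which answers a question of Pemantle and Rosenthal, and also when the centered $p$-th moments of the jumps, $p>2$, grow like a power of the state. For randomly switched systems that are controllable from a nonanticipative disturbance, we characterize input-to-state stability in $\Lp 1$ by convergence of the undisturbed system together with a Lyapunov condition of the above kind.
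\end{abstract}

\maketitle

\section{Introduction}

A stochastic hybrid system with a safe set typically leaves that set infinitely often, and its stability is decided by the excursions that follow. Chatterjee and Pal~\cite{CP11} showed how to turn a supermartingale along one excursion into a bound on $\sup_t\EE[V(X_t)]$, for processes that need be neither Markovian nor time-homogeneous. Their condition is sufficient. For a single irreducible Markov chain the exact condition for stability is classical: the mean return time must be finite, or equivalently, a Foster--Lyapunov function must exist~\cite{MT09}. Once the dynamics can vary with time, such a function still controls time averages, but it no longer controls the law at a given instant~\cite[\S3]{PR99}. The purpose of this article is to find what takes the place of the mean return time and of Foster's criterion in that situation.

Two examples show where the question arises. The first is a queueing network fed by a stochastic adversary~\cite{BKR01}, where all that is known of the load is that it has negative drift when it is large, and that its jumps obey a moment bound. Pemantle and Rosenthal~\cite{PR99} proved that if the jumps have bounded conditional moments of order $p>2$, then the moments of the load of every order $r<p-1$ stay bounded. A large drop in the load ought to be harmless, yet they found that the theorem fails if only upward jumps are restricted. They asked whether it survives for nonnegative processes when the drift is strong enough. Ganguly and Chatterjee~\cite{GC22} later allowed the centered $p$-th moment of the jumps to grow like the $s$-th power of the state, for $s<p/2-1$, at the price of a smaller range of $r$. Theorem~\ref{t:drift} gives the exact range in both problems. With drift $-a$ and upward jumps of conditional $\Lp p$-norm at most $v$, the range is $r<(p-1)\wedge(a/v)$. In the second problem it is $r<p-1$ for every $s<p/2$, and it is empty for $s>p/2$.

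The second example is a randomly switched system with a bounded disturbance, for which input-to-state stability in $\Lp 1$ was defined in~\cite{CP11}. In the deterministic theory, input-to-state stability is equivalent to the existence of a Lyapunov function~\cite{SW95, JW01}. Teel, Hespanha and Subbaraman~\cite{THS14} obtained a stochastic counterpart for a notion based on recurrence, which does not bound the law of the state at a given instant. For estimates that hold at every instant, the conditions in~\cite{CP11, MC14} require a linear or convex dissipation rate and are only sufficient. Theorem~\ref{t:iss} gives a condition that is always sufficient, and that is necessary when the disturbance may react to the past and can steer the state.

The article is arranged as follows. In~\secref{s:converse} we show that the role of the mean return time is taken by
\[
	\sum_{n}\sup_{P}P(\tau>n)\qquad\text{rather than by}\qquad \sup_{P}\sum_n P(\tau>n),
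\]
where $P$ ranges over the available excursion laws and $\tau$ is the length of the excursion. The sufficiency of conditions of this type comes from the last-exit decomposition used in~\cite{PR99, CP11}, and related domination hypotheses occur in the theory of time-inhomogeneous regeneration~\cite[Chapter~10]{Tho00}. Our contribution there is the necessity. Its proof develops an idea from~\cite[\S3, Example~2]{PR99}, where excursions are timed to be in progress at one common deadline. In~\secref{s:lyap} we express the criterion through time-independent Lyapunov functions, and in~\secref{s:compare} we explain why neither Foster's condition nor that of~\cite{CP11} is exact. Processes with negative drift are treated in~\secref{s:drift}, and randomly switched systems in~\secref{s:appl}. All of our necessity statements concern a class of processes: they say that if the criterion fails, then some member of the class is unstable.

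\subsubsection*{Notations}
We write $\N=\{1,2,\ldots\}$ and $\Nz=\N\cup\{0\}$. The Euclidean norm is $\norm\cdot$, and $\bar B_r$ is the closed ball of radius $r$ about the origin. Maxima and minima are written $\vee$ and $\wedge$, and $x^\pm=(\pm x)\vee0$. For a measure $\nu$ we put $\nu(g)=\int g\,\mathrm d\nu$. A real process is \emph{bounded in probability} if its one-dimensional laws are tight. The letter $C$ stands for a finite constant that may change from line to line.

\section{General results}
\label{s:gen}

We begin with no Markovian structure at all, and add it in~\secref{s:lyap}.

\subsection{A Converse to the Excursion Bound}
\label{s:converse}

Let $\sts$ be a Polish space and $V:\sts\to\posR$ a Borel function. Adjoin to $\sts$ a cemetery point $\partial$, at which every function on $\sts$ is given the value $0$. A \emph{cycle} is a random sequence $(Z_n)_{n\in\Nz}$ that starts in $\sts$ and is absorbed at $\partial$. Its \emph{lifetime} is $\tau\Let\inf\{n\mid Z_n=\partial\}\in\N\cup\{\infty\}$. Fix a nonempty family $\Exc$ of laws of cycles.

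\begin{defn}
A process $X$ is \emph{$\Exc$-hybrid} if it is a concatenation of cycles $Z^0,Z^1,\ldots$ with lifetimes $\tau^0,\tau^1,\ldots$, that is,
\[
	T_0=0,\qquad T_{i+1}=T_i+\tau^i,\qquad X_{T_i+n}=Z^i_n\quad\text{for }0\le n<\tau^i,
\]
and if on $\{T_i<\infty\}$ the conditional law of $Z^i$, given some $\sigma$-algebra containing the earlier cycles, belongs to $\Exc$. It is \emph{scheduled} if the law of each cycle is drawn, independently of the past, from a finitely supported distribution on $\Exc$ that depends only on the starting time of the cycle.
\end{defn}

For a system with a safe set $K$, let a cycle run from one visit to $K$ until just before the next, and let $\Exc$ consist of the laws obtained from the various starting points in $K$. The hybrid processes of~\cite{CP11}, started in $K$, are then $\Exc$-hybrid. A general $\Exc$-hybrid process has the same dynamics outside $K$, but its state may be reset within $K$ at each visit. If $K$ is a single point there is nothing to reset. Corollary~\ref{c:harris} gives another setting without resets.

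For a Borel function $g:\sts\to\posR$ put
\[
	a_n(g)\Let\sup_{P\in\Exc}\EE_P\bigl[g(Z_n)\bigr],\qquad \Gamma(g)\Let\sum_{n\in\Nz}a_n(g).
\]
In particular $a_n(1)=\sup_{P\in\Exc}P(\tau>n)$.

\begin{assumption}
\label{a:main}\mbox{}
\begin{enumerate}[label={\rm(\roman*)}, leftmargin=*]
\item For every $c>0$ there are $m\in\N$ and $\varepsilon>0$ such that, for all $P\in\Exc$ and $n\in\Nz$,
\[
	P(n<\tau\le n+m)\ge\varepsilon\,P\bigl(\tau>n,\ V(Z_n)\le c\bigr).
\]
\item For every $n\in\Nz$ we have $a_n(\indic{\{V>c\}})\to0$ as $c\to\infty$.
\end{enumerate}
\end{assumption}

Part (i) forbids lingering. It holds if a cycle that is in a sublevel set of $V$ always has a fixed chance of ending within a fixed time. Part (ii) forbids escape to infinity in a bounded number of steps.

\begin{theorem}
\label{t:main}
Let $g:\sts\to\posR$ be Borel.
\begin{enumerate}[label={\rm(\roman*)}, leftmargin=*]
\item Every $\Exc$-hybrid process satisfies $\sup_t\EE[g(X_t)]\le\Gamma(g)$.
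\item Suppose that $\Gamma(1)<\infty$, and choose $m\in\N$ with $\sum_{n\ge m}a_n(1)\le1/2$. Then some scheduled process satisfies
\[
	\limsup_{t\to\infty}\EE[g(X_t)]\ge\frac{\Gamma(g)}{2m^2}.
\]
\item Suppose that $\Gamma(1)=\infty$ and that Assumption~\ref{a:main}{\rm(i)} holds. Then there are a scheduled process and deterministic times $t_k\to\infty$ such that $V(X_{t_k})\to\infty$ in probability.
\end{enumerate}
\end{theorem}

The constant in (ii) does not depend on $g$. So (i) and (ii) give, up to a constant factor, a worst-case version of the formula that expresses a stationary law as an occupation measure over one cycle.

\begin{corollary}
\label{c:main}
Under Assumption~\ref{a:main}{\rm(i)}, the sequence $V(X_t)$ is $\Lp 1$-bounded for every $\Exc$-hybrid process if and only if $\Gamma(V)<\infty$. Under both parts of Assumption~\ref{a:main}, it is bounded in probability for every $\Exc$-hybrid process if and only if $\Gamma(1)<\infty$. In each case it suffices to test scheduled processes, and the bound is then uniform over all $\Exc$-hybrid processes.
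\end{corollary}

The proofs start from the decomposition according to the cycle in progress at time $t$:
\begin{equation}
\label{e:last}
	\EE[g(X_t)]=\sum_{s=0}^t\sum_{i\in\Nz}\EE\bigl[\indic{\{T_i=s\}}\,g(Z^i_{t-s})\bigr].
\end{equation}
Let $R_{t,m}$ be the event that some cycle starts at one of the times $t+1,\ldots,t+m$.

\begin{lemma}
\label{l:sync}
Let $t_0\in\Nz$, $m\in\N$ and $0\le A<\Gamma(g)$. There are an integer $D\ge t_0$ and a schedule for the starting times $t_0+1,\ldots,D+m$ such that every scheduled process that follows it satisfies
\[
	\max_{D<t\le D+m}\EE[g(X_t)]\ge\frac{A}{m^2}\min_{t_0\le t\le D}\Pm(R_{t,m}).
\]
\end{lemma}

\begin{proof}
Choose $N$ and $P_0,\ldots,P_N\in\Exc$ such that the numbers $\alpha_n\Let\EE_{P_n}[g(Z_n)]$ have sum at least $A$, and put $D\Let t_0+N$. When a cycle starts at time $s$, draw $j$ uniformly from $\{1,\ldots,m\}$. Use the law $P_{D+j-s}$ if $0\le D+j-s\le N$, and $P_0$ otherwise. Thus each cycle is aimed at a random deadline $D+j$.

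Let $u_s$ be the probability that a cycle starts at time $s$. In~\eqref{e:last}, with $t=D+j$, keep only the cycles aimed at $D+j$. This gives
\[
	\EE[g(X_{D+j})]\ge\frac1m\sum_{n=0}^N u_{D-n+j}\,\alpha_n.
\]
Now average over $j$, and use $\sum_{j=1}^m u_{D-n+j}\ge\Pm(R_{D-n,m})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
(i) For fixed $s$ the events $\{T_i=s\}$ are disjoint, so the inner sum in~\eqref{e:last} is at most $a_{t-s}(g)$.

(ii) We may assume that $\Gamma(g)>0$. If $R_{t,m}$ fails, then a cycle that started at some time $s\le t$ has lifetime greater than $t+m-s$. Hence $1-\Pm(R_{t,m})\le\sum_{n\ge m}a_n(1)\le1/2$ for every $\Exc$-hybrid process. Apply Lemma~\ref{l:sync} on successive disjoint time intervals, with values of $A$ increasing to $\Gamma(g)$. At starting times not covered, use any fixed law.

(iii) For $k\in\N$ let $m_k,\varepsilon_k$ be given by Assumption~\ref{a:main}(i) with $c=k$. Decomposing as in~\eqref{e:last}, we see that every $\Exc$-hybrid process satisfies
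\[
	\varepsilon_k\,\Pm\bigl(V(X_t)\le k\bigr)\le\Pm(R_{t,m_k}).
\]
Apply Lemma~\ref{l:sync} on successive disjoint intervals, the $k$-th time with $g=1$, $m=m_k$ and $A=km_k^2/\varepsilon_k$. The left-hand side in the Lemma equals $1$. So the $k$-th interval contains a time $t_k$ with $\Pm(R_{t_k,m_k})\le\varepsilon_k/k$, and then $\Pm(V(X_{t_k})\le k)\le1/k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:main}]
If $\Gamma(V)<\infty$, use (i). If $\Gamma(V)=\infty$, use (ii) with $g=V$ when $\Gamma(1)<\infty$, and (iii) otherwise. For the second assertion, necessity is (iii). Conversely, if $\Gamma(1)<\infty$, then $\Pm(V(X_t)>c)\le\Gamma(\indic{\{V>c\}})$, which tends to $0$ as $c\to\infty$ by dominated convergence.
\end{proof}

\subsection{A Lyapunov Characterization}
\label{s:lyap}

Now let the cycles be those of a controlled Markov chain. We are given a Polish space $\mathbb U$ of inputs, a Borel sub-probability kernel $Q(x,u,\cdot)$ on $\sts$ whose missing mass goes to $\partial$, and a nonempty set $\mathcal N$ of initial laws. Let $\Exc$ consist of the laws of the chain under all initial laws in $\mathcal N$ and all randomized, history-dependent policies. For a safe set $K$, the kernel $Q$ is the transition kernel with the transitions into $K$ removed, and $\mathcal N$ is the set of point masses in $K$. Define
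\[
	\bar Qg(x)\Let\sup_{u\in\mathbb U}\int g(y)\,Q(x,u,\mathrm dy).
\]
This operator is monotone, subadditive and positively homogeneous. We use the following fact from finite-horizon dynamic programming~\cite[Chapters~7 and~8]{BS78}: for Borel $g\ge0$ the functions $\bar Q^ng$ are universally measurable, and
\begin{equation}
\label{e:dp}
	a_n(g)=\sup_{\nu\in\mathcal N}\nu(\bar Q^ng).
\end{equation}

\begin{defn}
A \emph{Lyapunov sequence} consists of universally measurable functions $0\le h_k\le U_k\le1$ on $\sts$, $k\in\Nz$, such that
\begin{enumerate}[label={\rm(L\arabic*)}, leftmargin=*]
\item $\bar QU_k\le U_k-2^{-k}h_k$ for every $k$;
\item for some $\kappa>0$, we have $\sum_kh_k\ge\kappa$ wherever $\sum_k2^kU_k<\infty$;
\item $\sum_k2^k\beta_k<\infty$, where $\beta_k\Let\sup_{\nu\in\mathcal N}\nu(U_k)$.
\end{enumerate}
\end{defn}

Each $U_k$ is a bounded supermartingale under every policy, and accounts for the dissipation that takes place on the time scale $2^k$. The inequalities (L1) contain no clock and are not coupled to one another.

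\begin{theorem}
\label{t:lyap}
In the controlled Markov setting above, $\Gamma(1)<\infty$ if and only if a Lyapunov sequence exists.
\end{theorem}

We state the main estimate without the Markov property, since it is needed in that form later.

\begin{lemma}
\label{l:tail}
Let $Z$ be a process in $\sts\cup\{\partial\}$, adapted to $(\sigalg_n)$ and absorbed at $\partial$ at time $\tau\ge0$. Let $0\le h_k\le U_k\le1$, and suppose that for all $k$ and $n$,
\[
	\EE[U_k(Z_{n+1})\mid\sigalg_n]\le U_k(Z_n)-2^{-k}h_k(Z_n),\qquad\EE[U_k(Z_0)]\le\beta_k,
\]
and that $\sum_kh_k(Z_n)\ge\kappa>0$ almost surely on $\{n<\tau\}$. Then for every $M\in\N$ there is a constant $C$, depending only on $M$ and $\kappa$, such that
\[
	\Pm(\tau\ge n)\le C\sum_{k\in\Nz}\beta_k\bigl(1\wedge(2^k/n)\bigr)^M,\qquad n\in\N.
\]
\end{lemma}

\begin{proof}
Let $N_k\Let\sum_{j\ge0}h_k(Z_j)$. Summing the drift inequality gives
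\[
	\EE\Bigl[\sum_{j\ge n}h_k(Z_j)\Bigm|\sigalg_n\Bigr]\le2^kU_k(Z_n)\le2^k.
\]
We apply Khas'minskii's argument~\cite{Kha59}. For $r\in\N$ we have
\[
	N_k^r\le r!\sum_{j_1\le\cdots\le j_r}h_k(Z_{j_1})\cdots h_k(Z_{j_r}).
\]
Summing out $j_r,\ldots,j_2$ in turn under conditional expectations, we obtain
\begin{equation}
\label{e:khas}
	\EE[N_k^r]\le r!\,2^{k(r-1)}\EE[N_k]\le r!\,2^{kr}\beta_k.
\end{equation}

On $\{\tau\ge n\}$ we have $\kappa n\le S'+S''$, where
\[
	S'\Let\sum_{k:\,2^k\ge n}\ \sum_{j<n}h_k(Z_j),\qquad S''\Let\sum_{k:\,2^k<n}N_k.
\]
Since $h_k\le U_k$ and $U_k(Z_j)$ is a supermartingale, $\EE[S']\le n\sum_{2^k\ge n}\beta_k$. By H\"older's inequality,
\[
	(S'')^{M+1}\le\Bigl(\sum_{2^k<n}2^{k/M}\Bigr)^M\sum_{2^k<n}2^{-k}N_k^{M+1}\le Cn\sum_{2^k<n}2^{-k}N_k^{M+1}.
\]
So~\eqref{e:khas} yields $\EE[(S'')^{M+1}]\le Cn\sum_{2^k<n}2^{kM}\beta_k$. The assertion follows from Markov's inequality, applied to the events $\{S'\ge\kappa n/2\}$ and $\{S''\ge\kappa n/2\}$.
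\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lyap}]
Suppose that a Lyapunov sequence exists. Under every law in $\Exc$ the variable $\sum_k2^kU_k(Z_n)$ has finite mean, by (L1) and (L3). Hence (L2) applies along the cycle, and the hypotheses of Lemma~\ref{l:tail} hold. Take $M=2$. The resulting bound does not depend on the law, and $\sum_{n\ge1}(1\wedge(2^k/n))^2\le2^{k+1}$. Therefore $\Gamma(1)\le C\sum_k2^k\beta_k<\infty$.

Conversely, suppose that $\Gamma(1)<\infty$. The functions $e_n\Let\bar Q^n1$ decrease in $n$, and $e_0=1$. With $n_k\Let2^k-1$, put
\begin{equation}
\label{e:atoms}
	U_k\Let\frac12\,e_{n_k}+2^{-k-1}\sum_{n_k\le n<n_{k+1}}e_n,\qquad h_k\Let\frac12\bigl(e_{n_k}-e_{n_{k+1}}\bigr).
\end{equation}
The sum has $2^k$ terms, so $0\le h_k\le e_{n_k}/2\le U_k\le e_{n_k}\le1$. By subadditivity of $\bar Q$,
\[
	\bar QU_k\le\frac12\,e_{n_k+1}+2^{-k-1}\sum_{n_k\le n<n_{k+1}}e_{n+1}\le U_k-2^{-k}h_k,
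\]
which is (L1). Wherever $\sum_k2^kU_k<\infty$ we have $e_n\to0$, and so $\sum_kh_k=1/2$ there. Finally, by~\eqref{e:dp} and the monotonicity of $a_n(1)$,
\[
	\sum_k2^k\beta_k\le\sum_k2^ka_{n_k}(1)\le2\Gamma(1).\qedhere
\]
\end{proof}

When the noise is nondegenerate, the splitting technique~\cite{Num84} supplies the cycles, and no resets are involved. Let $P(x,u,\cdot)$ be a Borel probability kernel. By a \emph{controlled chain} we mean an adapted pair $(X_t,u_t)$ such that $X_{t+1}$ has conditional law $P(X_t,u_t,\cdot)$ given $\sigalg_t$.

\begin{corollary}
\label{c:harris}
Suppose that $P(x,u,\cdot)\ge\varsigma(x)\nu(\cdot)$ for a probability measure $\nu$ and a Borel function $\varsigma$. Suppose also that for every $c$, the function $\varsigma$ is bounded below by a positive constant on $\{V\le c\}$, and the laws of $V$ under $P(x,u,\cdot)$, for $V(x)\le c$ and $u\in\mathbb U$, are tight. Let $Q(x,u,\cdot)\Let P(x,u,\cdot)-\varsigma(x)\nu(\cdot)$ and $\mathcal N\Let\{\nu\}$, and consider the controlled chains with initial law $\nu$. Then
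\begin{enumerate}[label={\rm(\roman*)}, leftmargin=*]
\item $V(X_t)$ is $\Lp 1$-bounded for all of them if and only if $\sum_n\nu(\bar Q^nV)<\infty$;
\item $V(X_t)$ is bounded in probability for all of them if and only if a Lyapunov sequence exists.
\end{enumerate}
\end{corollary}

\begin{proof}
Assumption~\ref{a:main}(i) holds with $m=1$, and Assumption~\ref{a:main}(ii) follows by induction on $n$. A scheduled process, together with the inputs used in its cycles, is a controlled chain, because the mass lost by $Q$ is restarted from $\nu$. So necessity follows from Corollary~\ref{c:main}, \eqref{e:dp} and Theorem~\ref{t:lyap}.

Conversely, every controlled chain satisfies $\EE[g(X_t)]\le\nu(g)+\EE[\bar Qg(X_{t-1})]$ for $g\ge0$. Iteration gives $\EE[g(X_t)]\le\sum_{n\le t}\nu(\bar Q^ng)\le\Gamma(g)$, and we conclude as in Corollary~\ref{c:main}.
\end{proof}

The Corollary covers, for instance, $X_{t+1}=F(X_t,u_t)+G(X_t,u_t)\xi_t$ in $\R^d$ with $V(x)=\norm x^2$, when $\mathbb U$ is compact, $F$ and $G$ are continuous, $G$ is invertible, and $\xi_t$ is standard Gaussian and independent of the past. One may take $\nu$ uniform on the unit ball.

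\subsection{Comparison with Criteria Based on One Function}
\label{s:compare}

A Lyapunov sequence yields the Foster--Lyapunov function $U=\kappa^{-1}\sum_k2^kU_k$, for which $\bar QU+1\le U$. Such a function alone bounds the mean lifetime uniformly over $\Exc$. That is not enough for boundedness in probability; see Sudan's example in~\cite[\S3]{PR99}, or the case $q=1$ of Theorem~\ref{t:drift} below.

The hypothesis of~\cite{CP11} errs on the other side. It asks for a positive summable sequence $\theta$ and a function $\varphi(n,x)\ge V(x)/\theta(n)$ that is a supermartingale until $K$ is reached, where $n$ counts the time since the exit. It also asks that $V\le\delta$ on $K$, and that $\varphi(0,\cdot)\indic{\sts\setminus K}$ have mean at most $b$ one step after any visit to $K$. These give $a_0(V)\le\delta$ and $a_n(V)\le b\,\theta(n-1)$ for $n\ge1$, so that $\Gamma(V)<\infty$.

The converse fails even for a single chain. Let $\sts=\Nz$, $K=\{0\}$ and $V(x)=x$. From $0$ let the chain jump to $2^k$ with probability $4^{-k}k^{-2}$ for $k\ge2$, and stay at $0$ otherwise. From $x\ge1$ let it move to $x-1$. Then $\Gamma(V)\le\sum_kk^{-2}<\infty$. Suppose that $\varphi$ and $\theta$ exist, and let $\theta_k$ be the sum of $\theta(n)$ over $2^{k-2}\le n<2^{k-1}$. Some $n$ in this range has $\theta(n)\le2^{2-k}\theta_k$, whence
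\[
	\varphi(0,2^k)\ge\varphi(n,2^k-n)\ge4^k/(8\theta_k).
\]
Thus $\sum_k1/(k^2\theta_k)\le8b$. As $\sum_k\theta_k<\infty$, the Cauchy--Schwarz inequality would give $\sum_k1/k<\infty$, which is absurd.

\subsection{A Class of Processes with Negative Drift}
\label{s:drift}

Fix $a,v>0$ and $J\ge0$. We consider nonnegative processes $X$ with $X_0\le J$, adapted to some filtration $(\sigalg_t)$. Write $\Delta_t\Let X_{t+1}-X_t$ and $\EE_t\Let\EE[\,\cdot\mid\sigalg_t]$. We assume that
\begin{equation}
\label{e:drift}
	\EE_t[\Delta_t]\le-a\qquad\text{on }\{X_t>J\},
\end{equation}
together with one of the following two conditions, the constants in which are also fixed.
\begin{enumerate}[label={\rm(J\arabic*)}, leftmargin=*]
\item $\EE_t[(\Delta_t^+)^p]\le v^p$, where $p>1$.
\item $\EE_t\bigl[|\Delta_t-\EE_t\Delta_t|^p\bigr]\le v^p(1+X_t)^s$, and $\EE_t[X_{t+1}]\le J'$ on $\{X_t\le J\}$, where $p>2$, $s\ge0$ and $J'>0$.
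\end{enumerate}
Each choice defines a class of processes. Put
\[
	q\Let\begin{cases}
		p\wedge(1+a/v)&\text{under (J1)},\\
		p&\text{under (J2) with }s<p/2,\\
		p\wedge(1+2a/v^2)&\text{under (J2) with }s=p/2,\\
		1&\text{under (J2) with }s>p/2.
	\end{cases}
\]

\begin{theorem}
\label{t:drift}
Consider either of the classes above. If $q>1$, then
\begin{enumerate}[label={\rm(\roman*)}, leftmargin=*]
\item $\Pm(X_t>y)\le Cy^{1-q}$ for all $t\in\Nz$ and $y>0$, with $C$ depending only on the class;
\item for nondecreasing $g:\posR\to\posR$, every process in the class has $\sup_t\EE[g(X_t)]<\infty$ if and only if $\int_1^\infty g(y)y^{-q}\,\mathrm dy<\infty$.
\end{enumerate}
If $q=1$, then some process in the class tends to infinity in probability along a sequence of times. In all cases, the moment of order $r>0$ is bounded for every process in the class if and only if $r<q-1$.
\end{theorem}

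In particular, under (J1) the full conclusion of~\cite[Theorem~1]{PR99}, namely a uniform bound on each moment of order $r<p-1$, holds if and only if $a\ge(p-1)v$. This answers the question posed at the end of~\cite[\S3]{PR99}. Condition (J2) is the hypothesis of~\cite[Theorem~2.2]{GC22}, with the behavior on the safe set taken in the simpler form of~\cite[Remark~2.3]{GC22}.

The upper bound comes from the following Proposition, which builds a Lyapunov sequence out of the drift condition and one further supermartingale.

\begin{proposition}
\label{p:two}
Let $X\ge0$ satisfy $X_0\le J$ and~\eqref{e:drift}, with $J\ge1$. Let $W:\posR\to\posR$ be nondecreasing with $W(1)>0$. Suppose that $\EE_t[W(X_{t+1})]$ is at most $W(X_t)$ on $\{X_t>J\}$, and at most a constant $b$ on $\{X_t\le J\}$. Then for every $M\in\N$ there is $C=C(a,b,M)$ such that
\[
	\Pm(X_t>y)\le C\sum_{k\in\Nz}\frac{2^k}{W(2^k)}\bigl(1\wedge(2^k/y)\bigr)^M,\qquad t\in\Nz,\ y\ge J.
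\]
\end{proposition}

\begin{proof}
Fix a time $t'$. Let $Z_n\Let X_{t'+1+n}$ if $X_{t'}\le J$ and $X_{t'+1},\ldots,X_{t'+1+n}$ all exceed $J$, and let $Z_n\Let\partial$ otherwise. Put
\[
	U_k(x)\Let\frac{W(x)}{W(2^k)}\wedge\frac{x}{2^{k+1}}\wedge1,\qquad h_k(x)\Let\frac{a\wedge1}{2}\,\indic{\{2^k\le x<2^{k+1}\}}.
\]
Each of the three terms in $U_k$ is a supermartingale along $Z$. For $2^k\le x<2^{k+1}$ the minimum is attained by the middle term, which is at least $1/2$ and has drift at most $-a2^{-k-1}$. So Lemma~\ref{l:tail} applies with $\beta_k=b/W(2^k)$, and the lifetime of $Z$ satisfies
\begin{equation}
\label{e:length}
	\Pm(\tau\ge n)\le C\sum_k\frac{1}{W(2^k)}\bigl(1\wedge(2^k/n)\bigr)^{M+1}.
\end{equation}

Now decompose $\{X_t>y\}$ according to the last time $t'=t-n$ at which $X$ is at most $J$. The $n$-th piece has probability at most $b/W(y)$, since $W(Z)$ is a supermartingale. It also has probability at most the right-hand side of~\eqref{e:length}. Use the first bound for $n\le y$. The total, $by/W(y)$, is at most a constant times the term of the asserted sum with $2^k\le y<2^{k+1}$. For $n>y$ use~\eqref{e:length} and
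\[
	\sum_{n>y}\bigl(1\wedge(2^k/n)\bigr)^{M+1}\le C2^k\bigl(1\wedge(2^k/y)\bigr)^M.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:drift}]
We proceed in three steps.

\medskip
\noindent\textsf{Step 1.} (The upper bound.) Let $q>1$. As is usual for passage-time estimates~\cite{AIM96}, we compute the drift of a power of the process. Let $1<\ell\le q$ and $X_t=x>J\vee1$. We claim that
\begin{equation}
\label{e:power}
	\EE_t[X_{t+1}^\ell]\le x^\ell-\lambda(\ell)x^{\ell-1}+Cx^{\ell-1-\delta},
\end{equation}
where $\delta>0$ does not depend on $\ell$, $\lambda(q)\ge0$, and $\lambda(\ell)>0$ for $\ell<q$.

Under (J1) take $u=\Delta_t/x\ge-1$ in the elementary inequality
\[
	(1+u)^\ell\le1+\ell u^+-u^-+C\bigl((u^+)^{p\wedge2}+(u^+)^p\bigr).
\]
Since $\EE_t[u^-]\ge a/x+\EE_t[u^+]$ and $\EE_t[u^+]\le v/x$, we get~\eqref{e:power} with $\lambda(\ell)=a-(\ell-1)v$ and $\delta=(p\wedge2)-1$.

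Under (J2) take $u=(\Delta_t-\EE_t\Delta_t-a)/x$. Then $0\le X_{t+1}\le x(1+u)$, and
\[
	(1+u)^\ell\le1+\ell u+\tfrac12\ell(\ell-1)u^2+C\bigl(|u|^{p\wedge3}+|u|^p\bigr).
\]
Here $\EE_t[u]=-a/x$ and $\EE_t[u^2]\le\bigl(a^2+v^2(1+x)^{2s/p}\bigr)/x^2$. Also $\EE_t[|u|^p]\le Cx^{-p/2}$, because $s\le p/2$. As $p>2$, we get~\eqref{e:power} with $\lambda(\ell)=\ell a$ if $s<p/2$, and with $\lambda(\ell)=\ell\bigl(a-(\ell-1)v^2/2\bigr)$ if $s=p/2$.

Fix $\ell$ with $1\vee(q-\delta)<\ell<q$, and put $W(x)\Let x^q+x^\ell$. By~\eqref{e:power}, $W(X_t)$ is a supermartingale above some level $J_1\ge J\vee1$. On $\{X_t\le J_1\}$ the mean $\EE_t[W(X_{t+1})]$ is bounded, since $q\le p$. Proposition~\ref{p:two}, with $J_1$ in place of $J$ and with $M>q$, gives (i). Summing (i) over dyadic levels gives the sufficiency in (ii). We note also that, by~\eqref{e:length}, an excursion above $J_1$ lasts at least $n$ steps with probability at most $Cn^{-q}$.

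\medskip
\noindent\textsf{Step 2.} (Cycles that reach a high level.) Now let $q\ge1$. By \emph{descent} we mean the deterministic rule $x\mapsto x-a$ for $x\ge2a$, and $x\mapsto0$ for $a\le x<2a$. For every large $y$ we construct a cycle that starts at $0$, obeys the constraints of the class, and reaches $[y,\infty[$ with probability at least $c\,y^{-q}$, where $c>0$ does not depend on $y$. On reaching $[y,\infty[$ it descends, and it ends on returning to $0$.

If $q=p$, let the cycle jump to $y$ with probability $c\,y^{-p}$, and end at once otherwise. This is admissible for small $c$. If $q<p$, let it jump with a small fixed probability to $2x_0$, where $x_0$ is a large fixed level, and end at once otherwise. When $q>1$ we take $x_0>J_1$. It then climbs as follows.

Under (J1) it moves from $x$ to $x+v$ with probability $(x-a)/(x+v)$, and to $0$ otherwise; this is the mechanism of~\cite[\S3, Example~3]{PR99}. The drift is $-a$. The probability of $n$ consecutive upward moves is
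\[
	\prod_{j=1}^n\Bigl(1-\frac{a+v}{2x_0+jv}\Bigr),
\]
which is of exact order $n^{-1-a/v}=n^{-q}$.

Under (J2) we have $s\ge p/2$. Put $\gamma\Let(s/p)\wedge(3/4)$. From $x\in[x_0,y[$ the cycle moves to $x-a\pm vx^\gamma$ with equal probabilities, and once it is below $x_0$ it descends. Let $W_0(x)\Let x^q-x^{q-\eta}$. If $s=p/2$, take $\eta=1/4$. Since $q=1+2a/v^2$, Taylor's formula shows that the drift of $x^q$ is $O(x^{q-3/2})$, while that of $-x^{q-\eta}$ is asymptotic to a positive multiple of $x^{q-1-\eta}$. If $s>p/2$, take $0<\eta<2\gamma-1$. The drift of $x$ is $-a$, while that of $-x^{1-\eta}$ is asymptotic to a positive multiple of $x^{2\gamma-1-\eta}$. So in both cases we can choose $x_0$ such that $W_0$ is a submartingale during the climb, $W_0$ is positive and increasing on $[x_0/2,\infty[$, and each step from $x$ lands in $[x/2,2x]$. Optional stopping at the exit from $[x_0,y[$ shows that the climb succeeds with probability at least $(W_0(2x_0)-W_0(x_0))/W_0(2y)$, as required.

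Let $\Exc$ be the family of these cycles. Every scheduled process belongs to the class.

\medskip
\noindent\textsf{Step 3.} (The lower bound.) Let $q>1$. Each of our cycles consists of at most one excursion above $J_1$ and a bounded number of other steps. By Step~1, $a_n(1)\le Cn^{-q}$. Hence $\Gamma(1)<\infty$, and there is a constant $L$ such that the cycle aimed at $y$ both reaches $[y,\infty[$ and ends by time $Ly$ with probability at least $c\,y^{-q}/2$. On that event it spends at least $y/(2a)$ steps in $[y/2,\infty[$, and at least $y/(4a)$ of them come after time $y/(4a)$. Therefore
\[
	\sum_{y/(4a)<n\le Ly}a_n(g)\ge\frac{c}{8a}\,g(y/2)\,y^{1-q}.
\]
Sum this over large $y=2^k$. Each $n$ occurs a bounded number of times on the left. So $\Gamma(g)=\infty$ whenever the integral in (ii) diverges, and Theorem~\ref{t:main}(ii) gives a process with $\sup_t\EE[g(X_t)]=\infty$.

Let $q=1$. A cycle that reaches the level $a(n+2)$ lives for more than $n$ steps. So $a_n(1)$ is bounded below by a multiple of $1/n$, and $\Gamma(1)=\infty$. The drift is at most $-a$ at every nonzero state, so the mean remaining lifetime from a state $x$ is at most $C(1+x)$. Thus Assumption~\ref{a:main}(i) holds with $V(x)=x$, and Theorem~\ref{t:main}(iii) applies.
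\end{proof}

\section{Application to Discrete-Time Randomly Switched Systems}
\label{s:appl}

In this section we use Theorems~\ref{t:main} and~\ref{t:lyap} to characterize input-to-state stability. The result is stated in~\secref{s:iss} and proved in~\secref{s:issproof}.\footnote{The class $\Kinf$ consists of the increasing homeomorphisms of $\posR$. A function $\psi:\posR\times\Nz\to\posR$ is in $\KL$ if each $\psi(\cdot,t)$ is continuous, strictly increasing and zero at zero, and $\psi(r,t)\to0$ as $t\to\infty$ for each $r$.}

\subsection{A Characterization of Input-to-State Stability}
\label{s:iss}

Consider the system
\begin{equation}
\label{e:sys}
	X_{t+1}=f_{\sigma_t}(X_t,w_t),\qquad X_0=x_0,\quad t\in\Nz.
\end{equation}
Here $\sigma$ is a Markov chain, relative to a filtration $(\sigalg_t)$, on a finite set $\PSet$ with transition matrix $[p_{ij}]$. Each $f_i:\R^d\times\R^{d'}\to\R^d$ is continuous, and $f_i(0,0)=0$. The disturbance is \emph{nonanticipative}, meaning that $w_t$ is $\sigalg_t$-measurable. We write $\norm w_\infty$ for the least almost sure bound on $\sup_t\norm{w_t}$. All estimates and suprema below run over every initial mode and every such filtration. We shall often use the fact that, with bounded initial states and disturbances, the state stays in a bounded set for any fixed number of steps.

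\begin{defn}
The system~\eqref{e:sys} is \emph{input-to-state stable in $\Lp 1$} if there are $\chi,\chi'\in\Kinf$ and $\psi\in\KL$ such that, for all $x_0$, $w$ and $t$,
\[
	\EE\bigl[\chi(\norm{X_t})\bigr]\le\psi(\norm{x_0},t)+\chi'(\norm w_\infty).
\]
It is \emph{input-to-state stable in probability} if for every $\varepsilon>0$ there are $\chi_\varepsilon\in\Kinf$ and $\psi_\varepsilon\in\KL$ such that, for all $x_0$, $w$ and $t$,
\[
	\Pm\bigl(\norm{X_t}>\psi_\varepsilon(\norm{x_0},t)+\chi_\varepsilon(\norm w_\infty)\bigr)\le\varepsilon.
\]
It is \emph{convergent without disturbance} if, for $w=0$, we have $X_t\to0$ in probability uniformly over bounded sets of initial states.
\end{defn}

The first notion is that of~\cite{CP11}, except that only deterministic disturbances are considered there. The second is the discrete-time form of the notion in~\cite{LZJ08}.

\begin{assumption}
\label{a:ctrl}
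For every $r>0$ there are $N\in\N$ and $R'>0$ with the following property. Any point of $\PSet\times\bar B_r$ can be led to any point of $\PSet\times\bar B_r$ by a trajectory of~\eqref{e:sys} that has between $1$ and $N$ steps, uses mode transitions of positive probability, and uses disturbances of norm at most $R'$.
\end{assumption}

This controllability condition holds, for example, if $\sigma$ is irreducible and the disturbance has a component that is added to the whole state. Let $\tau_r\Let\inf\{t\in\Nz\mid\norm{X_t}\le r\}$.

\begin{theorem}
\label{t:iss}
Consider the following properties of the system~\eqref{e:sys}.
\begin{enumerate}[label={\rm(\alph*)}, leftmargin=*]
\item It is input-to-state stable in $\Lp 1$.
\item It is input-to-state stable in probability.
\item It is convergent without disturbance, and for every $R>0$ there is $r'>0$ such that
\[
	\sum_{n\in\Nz}\ \sup_{\norm{x_0}\le r,\ \norm w_\infty\le R}\Pm(\tau_{r'}>n)<\infty\qquad\text{for every }r>0.
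\]
\item It is convergent without disturbance, and there are $r_0,\kappa>0$, $\rho\in\Kinf$ and Borel functions $0\le h_k\le U_k\le1$ on $\PSet\times\R^d$, $k\in\Nz$, such that
\begin{alignat*}{2}
	&\sum_jp_{ij}U_k\bigl(j,f_i(x,w)\bigr)\le U_k(i,x)-2^{-k}h_k(i,x)&\quad&\text{if }\norm x>r_0\vee\rho(\norm w),\\
	&\sum_kh_k(i,x)\ge\kappa&&\text{if }\norm x>r_0,\\
	&\sum_k2^k\sup_{\PSet\times\bar B_r}U_k<\infty&&\text{for every }r>0.
\end{alignat*}
\end{enumerate}
Then {\rm(a)} and {\rm(b)} are equivalent, {\rm(c)} and {\rm(d)} are equivalent, and {\rm(c)} implies {\rm(a)}. Under Assumption~\ref{a:ctrl} all four are equivalent.
\end{theorem}

Deterministic disturbances are nonanticipative, so (c) and (d) are sufficient for the property defined in~\cite{CP11}. The proof of necessity uses disturbances that react to the switching signal, and we claim no converse for deterministic disturbances alone.

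\subsection{Proof of the Characterization}
\label{s:issproof}

We need two Lemmas. The first removes the comparison functions, and the second produces a gain margin; both steps have deterministic counterparts in~\cite{SW95}. Put
\begin{align*}
	\pi(r,R,t,c)&\Let\sup\bigl\{\Pm(\norm{X_{t'}}>c)\bigm|t'\ge t,\ \norm{x_0}\le r,\ \norm w_\infty\le R\bigr\},\\
	\pi_\infty(R,c)&\Let\sup_{r>0}\lim_{t\to\infty}\pi(r,R,t,c).
\end{align*}

\begin{lemma}
\label{l:qual}
Each of {\rm(a)} and {\rm(b)} is equivalent to convergence without disturbance together with
\begin{equation}
\label{e:ult}
	\lim_{c\to\infty}\pi_\infty(R,c)=0\qquad\text{for every }R>0.
\end{equation}
\end{lemma}

\begin{proof}
By Markov's inequality, (a) gives (b) with $\psi_\varepsilon=\chi^{-1}(2\psi/\varepsilon)$ and $\chi_\varepsilon=\chi^{-1}(2\chi'/\varepsilon)$. Clearly (b) gives the two stated properties. We assume these and prove (a).

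First we show that, for every $c>0$,
\begin{equation}
\label{e:small}
	\lim_{R\downarrow0}\pi_\infty(R,c)=0\qquad\text{and}\qquad\lim_{R\downarrow0}\pi(R,R,0,c)=0.
\end{equation}
Given $\varepsilon>0$, choose $c'$ with $\pi_\infty(1,c')<\varepsilon$, and then $T$ with $\pi(c',0,T,c/2)<\varepsilon$. By uniform continuity there is $R_0\in\,]0,1]$ such that, along any sequence of modes, disturbances bounded by $R_0$ change the state reached from $\bar B_{c'}$ in $T$ steps by at most $c/2$. Conditioning at time $t-T$ gives $\pi_\infty(R_0,c)<2\varepsilon$, which proves the first limit. Next, $\pi(1,R_0,T',c)<2\varepsilon$ for some $T'$. If the initial state and the disturbance are small enough, then $\norm{X_t}\le c$ for all $t\le T'$. This proves the second limit.

By~\eqref{e:ult} and boundedness over finite horizons, $\pi(k,k,0,c)\to0$ as $c\to\infty$ for each $k\in\N$. Choose positive numbers $c_k$ increasing strictly to infinity with $\pi(k,k,0,c_k)\vee\pi_\infty(k,c_k)\le2^{-k}$, and take $\chi\in\Kinf$ with $\chi(c_k)=k$. Then
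\[
	G(r,R,t)\Let\int_0^\infty\pi(r,R,t,c)\,\mathrm d\chi(c),\qquad G_\infty(R)\Let\int_0^\infty\pi_\infty(R,c)\,\mathrm d\chi(c)
\]
are finite, and $\EE[\chi(\norm{X_t})]\le G(\norm{x_0},\norm w_\infty,t)$. By dominated convergence, $\lim_tG(r,R,t)\le G_\infty(R)$. Similarly, by~\eqref{e:small}, both $G_\infty(R)$ and $G(R,R,0)$ tend to $0$ as $R\downarrow0$. So there is $\chi'\in\Kinf$ with $\chi'(R)\ge G(R,R,0)\vee G_\infty(2R)$. Put
\[
	H(r,t)\Let\sup_{R\ge0}\bigl(G(r,R,t)-\chi'(R)\bigr)^+.
\]
This is nondecreasing in $r$. Only $R\le r$ contributes to the supremum, so $H(r,t)\le\chi'(r)$. For $2^{-j-1}r<R\le2^{-j}r$ we have
\[
	G(r,R,t)-\chi'(R)\le G(r,2^{-j}r,t)-G_\infty(2^{-j}r),
\]
and the right-hand side has a nonpositive limit as $t\to\infty$. Using this for $j<j_0$, we get $\limsup_tH(r,t)\le G_\infty(2^{-j_0}r)$ for every $j_0$. Hence $H(r,t)\to0$. The function $\psi(r,t)\Let2^{-t}r+\int_1^2H(zr,t)\,\mathrm dz$ lies in $\KL$ and dominates $H$, which proves (a).
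\end{proof}

For a nondecreasing $\mu:\posR\to\posR$, call a disturbance \emph{$\mu$-bounded} if $\norm{w_t}\le\mu(\norm{X_t})$ for all $t$.

\begin{lemma}
\label{l:margin}
Assume {\rm(c)}, and let $r_0$ be the radius $r'$ that corresponds to $R=1$. Let $b_n(\mu,r)$ be the supremum of $\Pm(\tau_{r_0}>n)$ over $\norm{x_0}\le r$ and $\mu$-bounded disturbances. Then there is $\mu\in\Kinf$ such that $\sum_nb_n(\mu,r)<\infty$ for every $r$.
\end{lemma}

\begin{proof}
Write $B(\mu,r)\Let\sum_nb_n(\mu,r)$, and call $\mu$ \emph{good} if $B(\mu,r)<\infty$ for all $r$. The constant function $\mu_1\Let1$ is good. We claim that if $\mu$ is good and bounded, then $\mu^z\Let\mu+\indic{]z,\infty[}$ is good for all large $z$, and $B(\mu^z,r)\to B(\mu,r)$ as $z\to\infty$.

Let $R\Let1+\sup\mu$, and let $r'$ correspond to $R$ in (c). Choose $m\in\N$ with $b_m(\mu,r')\le1/2$. Take $z$ so large that $m$ steps from $\bar B_{r'}$, with disturbances bounded by $R$, stay in $\bar B_z$. Consider a $\mu^z$-bounded disturbance and $\norm{x_0}\le r$. Divide time into rounds, each consisting of a wait until $\bar B_{r'}$ is reached followed by $m$ further steps. During those $m$ steps the disturbance is $\mu$-bounded, so they meet $\bar B_{r_0}$ with conditional probability at least $1/2$. Hence the $i$-th round is needed with probability at most $2^{1-i}$.

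Every round starts in $\bar B_{r\vee z}$. By (c) there is an integrable nonincreasing function $F$ on $\posR$, not depending on the disturbance, such that the conditional probability that a round lasts longer than $y$ is at most $F(y)$. Since $\sum_{i\ge1}1/(2i^2)<1$, the event $\{\tau_{r_0}>n\}$ forces some needed round $i$ to last longer than $n/(2i^2)$. Thus
\[
	b_n(\mu^z,r)\le\sum_{i\ge1}2^{1-i}F\bigl(n/(2i^2)\bigr),
\]
which is summable in $n$. So $\mu^z$ is good. Moreover, $b_n(\mu^z,r)$ is nonincreasing in $z$, and it equals $b_n(\mu,r)$ once $z$ is too large to be reached in $n$ steps. Dominated convergence completes the proof of the claim.

Using the claim, choose inductively $z_k\ge k$ such that $\mu_{k+1}\Let\mu_k^{z_k}$ is good and
\[
	B(\mu_{k+1},r)\le B(\mu_k,r)+2^{-k},\qquad r=1,\ldots,k.
\]
The limit $\mu_\infty$ of the $\mu_k$ is finite, nondecreasing, unbounded and at least $1$. On each bounded set it coincides with $\mu_k$ for large $k$, so $b_n(\mu_\infty,r)=\lim_kb_n(\mu_k,r)$. By monotone convergence, $B(\mu_\infty,r)\le B(\mu_r,r)+1$ for $r\in\N$. Any $\mu\in\Kinf$ with $\mu\le\mu_\infty$ has the required property.
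\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:iss}]
The equivalence of (a) and (b) is part of Lemma~\ref{l:qual}.

\medskip
\noindent\textsf{(c) implies (d).} Take $r_0$ and $\mu$ from Lemma~\ref{l:margin}, and put $\rho\Let\mu^{-1}$. Consider the controlled chain $(\sigma_t,X_t)$ with $w_t=\mu(\norm{X_t})u_t$ and $\norm{u_t}\le1$, killed when $X_t$ enters $\bar B_{r_0}$. Its functions $e_n=\bar Q^n1$, extended by $0$ on $\PSet\times\bar B_{r_0}$, are lower semicontinuous by induction on $n$. By Lemma~\ref{l:margin} and~\eqref{e:dp}, $\sum_n\sup_{\PSet\times\bar B_r}e_n<\infty$ for every $r$. The proof of Theorem~\ref{t:lyap} now shows that the functions~\eqref{e:atoms} satisfy (d) with $\kappa=1/2$.

\medskip
\noindent\textsf{(d) implies (c).} Take $r'=r_0\vee\rho(R)$. Apply Lemma~\ref{l:tail}, with $M=2$, to $(\sigma_t,X_t)$ killed at time $\tau_{r'}$, and sum over $n$.

\medskip
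\noindent\textsf{(c) implies (a).} Fix $R$ and the corresponding $r'$, and let $b_n(r)$ be the $n$-th term of the series in (c). For $m\in\N$ let $c_m$ bound the norm of the state during the first $m$ steps from $\bar B_{r'}$, under disturbances bounded by $R$. Decomposing according to the last visit to $\bar B_{r'}$, we find that for $\norm{x_0}\le r$ and $\norm w_\infty\le R$,
\[
	\Pm(\norm{X_t}>c_m)\le b_t(r)+\sum_{n\ge m}b_n(c_1).
\]
This gives~\eqref{e:ult}, and Lemma~\ref{l:qual} gives (a).

\medskip
\noindent\textsf{(a) implies (c) under Assumption~\ref{a:ctrl}.} By Lemma~\ref{l:qual} the system is convergent without disturbance and satisfies~\eqref{e:ult}. Fix $R$, choose $r'$ with $\pi_\infty(R,r')<1/2$, and put $K\Let\bar B_{r'}$. Fix $r\ge r'$, and let $b_n$ be the $n$-th term of the series in (c). For each $n$ choose an initial point $\zeta_n\in\PSet\times\bar B_r$ and a disturbance $w^n$, bounded by $R$, for which $\Pm(\tau_{r'}>n)\ge b_n/2$. By dynamic programming we may take $w^n$ to be a function of the history of the modes.

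Let $N$ and $R'\ge R$ be given by Assumption~\ref{a:ctrl}. An \emph{attempt} to move between two points of $\PSet\times\bar B_r$ consists in applying the disturbances of a connecting trajectory. It \emph{succeeds} if the modes follow that trajectory, which has probability at least some fixed $\eta>0$. Fix a mode $i_0$, and let $o\Let(i_0,0)$. Let $P_n$ be the law of the following cycle in $\PSet\times\R^d$.
\begin{enumerate}[label=(\arabic*), leftmargin=*]
\item Start at $o$ and attempt to move to $\zeta_n$.
\item Until the state is in $K$, apply $w^n$ if that attempt succeeded, and zero disturbance if it failed.
\item Attempt to move to $o$. On success the cycle ends. On failure apply zero disturbance until the state is in $K$, and repeat this step.
\end{enumerate}
Let $\Exc\Let\{P_n\mid n\in\Nz\}$ and $V(i,x)\Let\norm x$.

We verify Assumption~\ref{a:main}(i). Suppose that $V\le c$ at some time during a cycle. Any attempt in progress is over within $N$ steps, and the state then lies in a ball that depends only on $c$. Unless the cycle has ended, the disturbance is from then on bounded by $R$ until $K$ is reached. Since $\pi_\infty(R,r')<1/2$, there is $T$, depending only on $c$, such that this happens within $T$ steps with conditional probability at least $1/2$. The next attempt ends the cycle with probability at least $\eta$. So we may take $m=2N+T$ and $\varepsilon=\eta/2$.

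Every scheduled process is a solution of~\eqref{e:sys} that starts at $o$ and has $\norm w_\infty\le R'$. By~\eqref{e:ult} none of them tends to infinity in probability along a sequence of times. Theorem~\ref{t:main}(iii) therefore forces $\Gamma(1)<\infty$. Since $P_n(\tau>n)\ge\eta b_n/2$, we conclude that $\sum_nb_n<\infty$.
\end{proof}

\begin{thebibliography}{BKR01}

\bibitem[AIM96]{AIM96}
S.~Aspandiiarov, R.~Iasnogorodski, and M.~Menshikov, \emph{Passage-time moments for nonnegative stochastic processes and an application to reflected random walks in a quadrant}, The Annals of Probability \textbf{24} (1996), 932--960.

\bibitem[BS78]{BS78}
D.~P. Bertsekas and S.~E. Shreve, \emph{Stochastic Optimal Control: the Discrete-Time Case}, Academic Press, New York, 1978.

\bibitem[BKR01]{BKR01}
A.~Borodin, J.~Kleinberg, P.~Raghavan, M.~Sudan, and D.~P. Williamson, \emph{Adversarial queuing theory}, Journal of the ACM \textbf{48} (2001), 13--38.

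\bibitem[CP11]{CP11}
D.~Chatterjee and S.~Pal, \emph{An excursion-theoretic approach to stability of discrete-time stochastic hybrid systems}, Applied Mathematics and Optimization \textbf{63} (2011), 217--237.

\bibitem[GC22]{GC22}
A.~Ganguly and D.~Chatterjee, \emph{Moment stability of stochastic processes with applications to control systems}, \url{https://arxiv.org/abs/2206.00200}, 2022.

\bibitem[JW01]{JW01}
Z.-P. Jiang and Y.~Wang, \emph{Input-to-state stability for discrete-time nonlinear systems}, Automatica \textbf{37} (2001), 857--869.

\bibitem[Kha59]{Kha59}
R.~Z.~Khas'minskii, \emph{On positive solutions of the equation $\mathfrak Au+Vu=0$}, Theory of Probability and its Applications \textbf{4} (1959), 309--318.

\bibitem[LZJ08]{LZJ08}
S.-J. Liu, J.-F. Zhang, and Z.-P. Jiang, \emph{A notion of stochastic input-to-state stability and its application to stability of cascaded stochastic nonlinear systems}, Acta Mathematicae Applicatae Sinica, English Series \textbf{24} (2008), 141--156.

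\bibitem[MC14]{MC14}
D.~Mateos-N\'u\~nez and J.~Cort\'es, \emph{$p$th moment noise-to-state stability of stochastic differential equations with persistent noise}, SIAM Journal on Control and Optimization \textbf{52} (2014), 2399--2421.

\bibitem[MT09]{MT09}
S.~P. Meyn and R.~L. Tweedie, \emph{Markov Chains and Stochastic Stability}, 2nd ed., Cambridge University Press, Cambridge, 2009.

\bibitem[Num84]{Num84}
E.~Nummelin, \emph{General Irreducible Markov Chains and Non-Negative Operators}, Cambridge University Press, Cambridge, 1984.

\bibitem[PR99]{PR99}
R.~Pemantle and J.~S. Rosenthal, \emph{Moment conditions for a sequence with negative drift to be uniformly bounded in $L^r$}, Stochastic Processes and their Applications \textbf{82} (1999), 143--155.

\bibitem[SW95]{SW95}
E.~D. Sontag and Y.~Wang, \emph{On characterizations of the input-to-state stability property}, Systems \& Control Letters \textbf{24} (1995), 351--359.

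\bibitem[THS14]{THS14}
A.~R. Teel, J.~P. Hespanha, and A.~Subbaraman, \emph{Equivalent characterizations of input-to-state stability for stochastic discrete-time systems}, IEEE Transactions on Automatic Control \textbf{59} (2014), 516--522.

\bibitem[Tho00]{Tho00}
H.~Thorisson, \emph{Coupling, Stationarity, and Regeneration}, Springer-Verlag, New York, 2000.

\end{thebibliography}

\end{document}
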